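# A Short Proof of the Robust Reduction from Ranking to Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that ordering instances by their number of wins under a pairwise classifier incurs AUC regret at most twice the classifier's regret. The proof allows arbitrary dependence between examples and arbitrary tie breaking. Among all round robins that give every player the same score as the classifier does, take one with the most draws. It contains no upsets, so it is the average of the output ordering and a second tournament. The factor 2 comes from this average.

## 1 Introduction

**The Problem.** A pairwise classifier predicts which of two instances should come first. On a test set its predictions form a tournament, which may contain cycles. The simplest way to extract a ranking is to sort by number of wins. The main theorem of [Anon], published in [BBB+08], says that this step at most doubles the regret, when rankings are judged by the area under the ROC curve (AUC).

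**The Difficulty.** Sorting can reverse a pair that the classifier got right, so the two regrets cannot be compared pair by pair. The earlier argument fixes an optimal ordering, splits both regrets over the cuts of that ordering, and solves an extremal problem about degree sequences for each cut.

**Our Approach.** The classifier's loss depends only on the players' total scores. We may therefore change individual games freely, provided the totals stay fixed. Once draws are allowed, we can remove every upset in this way, and sorting then contradicts no decided game. The proof consists of one counting identity and one exchange among three players. It uses no outside result.

**Organization.** Section 2 gives the definitions, and Section 3 contains the whole proof. Section 4 is a supplement that obtains the constant $2-4/(n+2)$ for test sets of size $n$. Section 5 credits earlier work, and Section 6 explains two conventions in the statement.

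## 2 Formal Setup

Let $D$ be any distribution over finite samples $(x_1,y_1),\dots,(x_n,y_n)$ from $X\times\{0,1\}$. Write $Q=(x_1,\dots,x_n)$ for the unlabeled test set, and refer to its members by their indices. Instances labeled 0 should precede instances labeled 1.

A *tournament* on $Q$ assigns a value $t(i,j)\in\{0,\frac12,1\}$ to all $i\ne j$, with $t(i,j)+t(j,i)=1$. The value 1 means that $i$ beats $j$, and $\frac12$ means a draw. A tournament without draws is *decisive*. The *degree* of $i$ is its total score,

$$\deg_t(i)=\sum_{j\ne i}t(i,j).$$

An ordering is identified with the decisive tournament in which earlier instances beat later ones. As in [Anon], a pairwise classifier $c$ induces a tournament $c(i,j)=c(x_i,x_j)$ on each test set. There this tournament is decisive; here it may also have draws.

Let $m(y)=|\{(i,j):y_i>y_j\}|$ be the number of mixed pairs. The *loss* of $t$ given $Q$ is

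$$L_Q(t)=\mathbf E\left[\frac1{m(y)}\sum_{i,j:\;y_i>y_j}t(i,j)\;\middle|\;Q\right],\tag{1}$$

where samples with $m(y)=0$ contribute zero. For an ordering, (1) is the AUC loss. For a classifier, it is the importance-weighted error on the examples produced by Algorithm 1 below. Signs and normalization follow the proof in [Anon]. Note that $L_Q$ is linear in $t$.

**Regret.** Also following that proof, we measure regret given $Q$ and then average over $Q$. For a classifier $c$, and a rule that outputs an ordering $o$ of each test set,

$$r(c,\text{AUC-TRAIN}(D))=\mathbf E\Big[L_Q(c)-\min_t L_Q(t)\Big],$$

$$r_{\rm AUC}(o,D)=\mathbf E\Big[L_Q(o)-\min_{o^*}L_Q(o^*)\Big].$$

Here $t$ ranges over the decisive tournaments on $Q$, and $o^*$ ranges over the orderings of $Q$.

## 3 Ordering by the Number of Wins: A Proof by Draws

The reduction has a training half and a test half.

> **Algorithm 1** AUC-TRAIN. For each ordered pair with $y_i\neq y_j$, create the binary example $(x_i,x_j)$ with label $I(y_i<y_j)$ and weight $1/(2m(y))$. Train a classifier $c$ on these examples.

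> **Algorithm 2** DEGREE. Given $Q$ and $c$, list the instances by nonincreasing $\deg_c$. Ties may be broken by any rule, random or not.

**Theorem 1.** *Every distribution $D$ and every pairwise classifier $c$ satisfy*

$$r_{\rm AUC}(\text{DEGREE}(D,c),D)\le 2\,r(c,\text{AUC-TRAIN}(D)).$$

**Proof:** Fix $Q$ and any ordering $o$ by nonincreasing $\deg_c$. Write $L=L_Q$.

The loss of a tournament $t$ depends only on its degrees. Indeed, let $A$ be the set of instances labeled 1. Each game within $A$ awards one point in total, so

$$\sum_{i,j:\;y_i>y_j}t(i,j)=\sum_{i\in A}\deg_t(i)-\binom{|A|}2.\tag{2}$$

By Lemma 3.1 below, there is a tournament $p$ with the same degrees as $c$ in which every game is either drawn or won by the player of strictly larger degree. Thus $o$ agrees with $p$ on every game that $p$ does not draw. Let $q$ be the decisive tournament obtained from $o$ by reversing the games that $p$ draws. Then $p=(o+q)/2$, so

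$$L(o)+L(q)=2L(p)=2L(c).$$

Let $L^*$ be the least loss of a decisive tournament. Both $q$ and the best ordering have loss at least $L^*$. Hence

$$L(o)-\min_{o^*}L(o^*)\;=\;2L(c)-L(q)-\min_{o^*}L(o^*)\;\le\;2\big(L(c)-L^*\big).$$

Take the expectation over $Q$ and the tie breaking. ∎

It remains to find $p$.

**Lemma 3.1.** *For every tournament $c$ there is a tournament $p$ with $\deg_p=\deg_c$ in which $j$ beats $i$ only if $\deg(j)>\deg(i)$.*

**Proof:** Among the finitely many tournaments with the same degrees as $c$, let $p$ have the most draws. Suppose that $j$ beats $i$ although $\deg(j)\le\deg(i)$. Then $i$ does better than $j$ against some third player $k$, that is, $p(i,k)>p(j,k)$.

Add $\frac12$ to each of $p(i,j)$, $p(j,k)$, $p(k,i)$, and subtract $\frac12$ from the three opposite entries. Each of the three players gains and loses half a point, so no degree changes. The game between $i$ and $j$ becomes a draw. The pair $(p(i,k),p(j,k))$ changes in one of three ways:

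$$(1,0)\to(\tfrac12,\tfrac12),\qquad (1,\tfrac12)\to(\tfrac12,1),\qquad(\tfrac12,0)\to(0,\tfrac12).$$

In each case these two games have at least as many draws as before. The result is a tournament with the same degrees and more draws than $p$, a contradiction. ∎

## 4 The Constant for a Given Test Set Size

The calculation in [Anon] ends with the ratio $2-4/(n+2)$ for even $n$. This is not part of Theorem 1, but a real-valued version of the argument above proves it for every $n$.

A *fractional tournament* is defined like a tournament, with values anywhere in $[0,1]$. Equations (1) and (2) apply to it unchanged.

**Theorem 2.** *Suppose that test sets have size $n\ge2$, that $c$ is decisive, and that ties are broken uniformly at random. Then Theorem 1 holds with $2-\frac4{n+2}$ in place of 2. For even $n$, this constant is attained.*

**Proof:** Fix $Q$, keep the notation $L$ and $L^*$, and put $\alpha=\frac12+\frac1n\le1$. Let $\bar o(i,j)$ be the probability that DEGREE places $i$ before $j$. It equals $1$, $\frac12$ or $0$ according as $\deg_c(i)-\deg_c(j)$ is positive, zero or negative.

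The degrees are integers, so the fractional tournament $p$ of Lemma 4.1 below satisfies $p\ge\alpha\bar o$ in every entry. Hence $p=\alpha\bar o+(1-\alpha)q$ for some fractional tournament $q$. Playing each game independently with the win probabilities $q(i,j)$ expresses $q$ as an average of decisive tournaments, so $L(q)\ge L^*$. By (2),

$$L(c)-L^*=L(p)-L^*\ge\alpha\big(L(\bar o)-L^*\big).$$

The expected AUC regret given $Q$ is at most $L(\bar o)-L^*$, and $1/\alpha=2-4/(n+2)$. This proves the bound.

For equality we use the degree sequence considered in [Anon]. Let $n=2k$. Seat $2k+1$ players in a circle, let each beat the next $k$, and delete one player. This leaves $k$ players of degree $k$, whom we label 1, and $k$ of degree $k-1$, whom we label 0. The optimal loss is 0, and DEGREE has loss 1. By (2), the classifier has loss $\big(k^2-\binom k2\big)/k^2=\alpha$. ∎

**Lemma 4.1.** *For every tournament $c$ on $n$ players there is a fractional tournament $p$ with the same degrees such that, for distinct $i,j$ with $\deg(i)\ge\deg(j)$,*

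$$p(i,j)\ge\min\Big\{1,\ \frac12+\frac{\deg(i)-\deg(j)}n\Big\}.$$

**Proof:** Write $a(i,j)=p(i,j)-\frac12$ and $a(i,i)=0$. Choose $p$ to minimize $\sum_{i<j}a(i,j)^2$ over the nonempty compact set of fractional tournaments with the degrees of $c$.

Suppose that $\delta=(\deg(i)-\deg(j))/n\ge0$ and $a(i,j)<\min\{\frac12,\delta\}$. The $n$ numbers $a(i,k)-a(j,k)$ have average $\delta$, and those with $k\in\{i,j\}$ equal $a(i,j)<\delta$. So some third player $k$ has $a(i,k)-a(j,k)>\delta$.

Make the exchange of Lemma 3.1 with a small $\varepsilon>0$ in place of $\frac12$. All entries stay in $[0,1]$, because $p(i,j)<1$ and $p(i,k)>p(j,k)$. The objective changes by

$$2\varepsilon\big(a(i,j)+a(j,k)-a(i,k)\big)+3\varepsilon^2,$$

which is negative for small $\varepsilon$. This contradicts minimality. ∎

## 5 Comparison with Previous Work

Theorem 1 is stated in [Anon] and was published by Balcan, Bansal, Beygelzimer, Coppersmith, Langford and Sorkin [BBB+08]. Its combinatorial core, the case of fixed labels, is the subject of a report by Bansal, Coppersmith and Sorkin [BCS06]. That line of proof needs the additivity of pairwise regrets, a reduction to the cuts of an optimal ordering, and an optimization over feasible degree sequences. Section 3 needs none of these steps. It keeps only the identity (2), which already appears in [Anon]. No reduction to fixed labels is required, because the same tournament $q$ serves for every labeling.

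Ailon and Mohri [AM08] simplified the analysis by changing the algorithm. They showed that randomized QuickSort achieves factor 1 in expectation, and that no deterministic reduction beats factor 2. Their upper bound does not apply to DEGREE.

The fact in Lemma 3.1 is known in the theory of score sequences. Avery [Ave91] showed that every score sequence of an oriented graph has a realization that is transitive and has the fewest possible arcs. Reading missing arcs as draws, this implies the lemma. The choice of the third player in our direct proof is the familiar step from Landau's argument that a top scorer reaches every opponent in at most two wins [Lan53].

The device in Lemma 4.1, minimizing a strictly convex function subject to fixed scores, is due to Joe [Joe88]. Aldous and Kolesnik [AK19] discuss it and use a similar perturbation around a triangle.

What this paper adds is the observation that removing upsets gives $L(o)+L(q)=2L(c)$, and with it the regret bound. We know of no earlier proof along these lines.

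## 6 Discussion

Section 2 adopts two conventions that the proof in [Anon] uses but its definitions do not spell out. The theorem is false without either of them.

**Regret is measured given the test set.** One could instead compare with a single classifier and a single ordering, both fixed before $Q$ is drawn. The two notions are distinguished in [AM08]. Theorem 1 implies the bound for fixed benchmarks whenever some fixed classifier is optimal for almost every $Q$. In that case the classification regret is unchanged, and the AUC regret can only decrease. This covers IID data, where comparing $\Pr(y=1\mid x)$ is optimal.

For general $D$, no constant works with fixed benchmarks. Let $X=\{1,2,3,4\}$, and let $c$ have the wins

$$1\to2,\quad1\to3,\quad2\to3,\quad2\to4,\quad3\to4,\quad4\to1.$$

With probability $\frac12$, the sample is all of $X$ and only instance 1 has label 1. For each $j\in\{2,3,4\}$, with probability $\frac16$ the sample is $\{1,j\}$ and only $j$ has label 1. Every fixed tournament $t$ has expected loss $\frac16\sum_{j=2}^4(t(1,j)+t(j,1))=\frac12$, so $c$ has zero regret against fixed benchmarks. Yet DEGREE with random tie breaking has loss $\frac12\cdot\frac56+\frac16=\frac7{12}$.

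**The classifier plays a tournament.** An arbitrary function $h:X\times X\to\{0,1\}$ may give conflicting answers on $(x,x')$ and $(x',x)$. Counting its raw wins can then fail badly. Take one instance $w$ labeled 0 and $b\ge3$ instances labeled 1. Let $h=1$ on all pairs of distinct 1s. Let $h$ be correct on all mixed pairs, except that $h(w,x)=0$ for two instances $x$. Its loss is $1/b$. But $w$ has $b-2$ wins while every other instance has $b-1$, so the AUC loss is 1.

The remedy is to count conflicting answers as a draw, setting

$$c(x,x')=\tfrac12\big(h(x,x')+1-h(x',x)\big).$$

Then $L_Q(c)$ is exactly the weighted error of $h$ on the examples of Algorithm 1. Since Theorem 1 allows draws, it applies to every $h$ scored in this way.

## References

[AK19] D. Aldous and B. Kolesnik. To stay discovered: On tournament mean score sequences and the Bradley–Terry model, *Stochastic Processes and their Applications*, published online 2019. arXiv:1811.06662.

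[AM08] N. Ailon and M. Mohri. An efficient reduction of ranking to classification, *Proceedings of the 21st Annual Conference on Learning Theory* (COLT), 2008. arXiv:0710.2889.

[Anon] Anonymous. Robust reductions from ranking to classification, manuscript.

[Ave91] P. Avery. Score sequences of oriented graphs, *Journal of Graph Theory*, 15(3): 251–257, 1991.

[BBB+08] M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, and G. B. Sorkin. Robust reductions from ranking to classification, *Machine Learning*, 72(1–2): 139–153, 2008. Conference version in COLT 2007.

[BCS06] N. Bansal, D. Coppersmith, and G. B. Sorkin. A winner-loser labeled tournament has at most twice as many outdegree misrankings as pair misrankings, IBM Research Report RC24107, 2006.

[Joe88] H. Joe. Majorization, entropy and paired comparisons, *Annals of Statistics*, 16(2): 915–925, 1988.

[Lan53] H. G. Landau. On dominance relations and the structure of animal societies III: The condition for a score structure, *Bulletin of Mathematical Biophysics*, 15: 143–148, 1953.
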